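# The Optimality of Preconditioned SGD for Every Hessian and Every Smooth Norm Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is minimax optimal for a quadratic problem whose optimum lies in a cube aligned with the eigenvectors of the Hessian. Constraints on the weights of a model are seldom aligned in this way. We study least squares with an arbitrary unknown Hessian and a constraint given by an arbitrary smooth norm. Up to constant factors, these norms include $\ell_p$ for $2\le p\le\infty$, the spectral norm, and the norm of any symmetric polytope with polynomially many facets.

We show that alignment is essential. On the ordinary cube, SGD with any step sizes and momentum can have constant error although $\tilde O(1/T)$ is attainable from $T$ samples. We then prove that SGD with a preconditioner learned from the stream matches the best estimator that *knows* the Hessian, up to logarithmic factors and an additive term of order $1/T$. Such a term is unavoidable. The result holds for every smooth norm under Gaussian covariates, and for $\ell_p$ norms under a fourth-moment condition. The method makes one pass and keeps $\tilde O(d)$ numbers. For $\ell_p$ norms it is diagonal and takes $\tilde O(d)$ operations per sample.

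## 1 Introduction

Least squares is the main test case for the statistical theory of SGD. From $T$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, one wants to solve

$$\min_{w\in\mathbb R^d} f(w)=\tfrac12\,\mathbb E\,(y-\langle w,x\rangle)^2. \tag{1.1}$$

When $d$ is large, the attainable error depends on the Hessian $H=\mathbb E\,xx^\top$ and on a set $K$ known to contain the optimum $w_*$.

H. Zhang, Liu, Chen and Fang (2024) asked on which high-dimensional problems SGD and its variants are optimal. One of their answers needs no assumption on the spectrum. If the coordinates of $w_*$ *in the eigenbasis of $H$* are bounded, then SGD is minimax optimal up to logarithms. They interpret this as a bias of SGD towards dense features.

In that theorem the set $K$ rotates with $H$, as it does under the usual source conditions. A bound on the actual weights, or on the spectral norm of a weight matrix, defines a fixed set. The minimax error then depends on the position of $K$ relative to $H$, and a learner with $O(d)$ memory cannot store $H$. We ask:

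*Given a fixed set $K$, can a method with the memory of SGD be minimax optimal for every Hessian?*

We find that (i) SGD itself is not, with or without momentum; (ii) SGD with a learned preconditioner is, whenever $K$ is the ball of a smooth norm; and (iii) not knowing $H$ costs an additive term of order $1/T$.

For (i), two directions may have the same eigenvalue while $K$ is long in one and short in the other. The first should be learned and the second ignored, but SGD treats them alike. Rescaling each feature according to its variance does not remove the problem.

For (ii), we test the current preconditioner by passing a random teacher through several short runs of SGD. What survives is a Gaussian vector spread over the directions that SGD would learn. We shrink this vector towards $K$ and add the Hessian of the squared norm at the resulting point to the preconditioner. The central fact is that this Hessian, although computed from *one* Gaussian vector, handles fresh vectors of the same law as well as any ellipsoid containing $K$ (Lemma 2). Polylogarithmically many such updates reduce the effective dimension to its optimal order.

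For (iii), a long direction of $K$ can carry a spike of $H$ that is too weak to detect from $T$ samples.

### 1.1 Contributions

- We give a one-pass method with $\tilde O(d)$ memory and an oracle inequality for every Hessian and every smooth norm (Theorem 1). A lower bound for estimators that know $H$ matches its leading term (Theorem 2).
- We obtain a single diagonal method that adapts to all $\ell_p$ balls with $p\ge2$, all radii, all noise levels and all Hessians (Corollary 3).
- We prove that all rotation-equivariant methods fail on the cube (Theorem 4), and that the additive term cannot be improved polynomially (Theorem 5).

## 2 Related Works

**SGD for high-dimensional least squares.** Bach and Moulines (2013), Dieuleveut and Bach (2016) and Wu et al. (2022) bound the risk of SGD, and our analysis of a single run follows their approach. H. Zhang et al. (2024) prove optimality over boxes in the eigenbasis. Recent work on momentum and preconditioning treats power-law classes (arXiv:2612.08755). Vary et al. (2026) analyze a given preconditioner. Liu et al. (2025) allow an unaligned ellipsoid and compute a preconditioner from known covariance matrices.

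**Estimation over convex sets.** The connection between minimax risk and Kolmogorov widths goes back to Donoho, Liu and MacGibbon (1990). Linear estimators are nearly optimal on symmetric polytopes (Javanmard and Zhang, 2012) and on sets with suitable semidefinite descriptions (Juditsky and Nemirovski, 2018). L. Zhang (2013) treats $\ell_1$ balls under any design. Theorem 2 adapts the duality and Gaussian-prior arguments of this literature to random design.

These estimators work offline with the whole design. Constrained least squares does not replace them, because it can be polynomially suboptimal (L. Zhang, 2013; Chatterjee, 2014). Neykov (2025) treats type-2 bodies given a way to approximately maximize quadratic forms over them, a task that can be hard (Bhattiprolu, Lee and Naor, 2021). Our method solves only convex programs.

**Adaptive preconditioning.** AdaGrad (Duchi et al., 2011), Adam (Kingma and Ba, 2015) and Shampoo (Gupta et al., 2018) build structured preconditioners from second moments of gradients. Levy and Duchi (2019) prove that diagonal methods are optimal on quadratically convex sets for Lipschitz losses, where the rate is $T^{-1/2}$. To our knowledge, no earlier method with near-linear memory attains the Hessian-dependent minimax rate on the cube.

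**Repeated filtering.** Retraining on one's own predictions sharpens a spectral filter (Mobahi et al., 2020). Frostig et al. (2016) similarly approximate a spectral projection by repeated ridge regression. We use a streaming version of this idea.

## 3 Problem Setup and Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$ for a matrix $A\succeq0$, and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes universal constants, and $\tilde O$ hides powers of $\log(dT/\delta)$. The norm $\|\cdot\|_K$ has unit ball $K$ and dual norm $\|\cdot\|_*$.

Assume $H\succ0$. Let $\varepsilon=y-\langle w_*,x\rangle$, so that $\mathbb E\,\varepsilon x=0$. The error of $w$ is

$$\mathcal E(w)=\|w-w_*\|_H^2=2\,(f(w)-f(w_*)).$$

**Assumption 1.** We have $\mathbb E[\varepsilon^2xx^\top]\preceq\sigma^2H$, and $\mathbb E\langle x,v\rangle^4\le\kappa\|v\|_H^4$ for all $v$.

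The first condition is the anisotropic noise assumption of H. Zhang et al., imposed only at the optimum. The model may be misspecified. Always $\kappa\ge1$, and centered Gaussian covariates have $\kappa=3$.

**Assumption 2 (smooth norm).** The function $\frac12\|\cdot\|_K^2$ is $C^2$ away from $0$. There is a measurable matrix function $M$ such that, for all $w\ne0$ and all $v$,

$$\nabla^2\tfrac12\|w\|_K^2\preceq M(w),\qquad v^\top M(w)v\le\beta\|v\|_K^2 .$$

We set $M(0)=0$. Taking $v=w$ shows that $\beta\ge1$. This is the usual 2-smoothness (Juditsky and Nemirovski, 2008). One may take $M$ to be the Hessian itself, but a simpler upper bound can be cheaper to use.

**Remark.** The following examples are checked in Appendix C.

1. For $\ell_p$ with $2\le p<\infty$, take $\beta=p-1$ and $M(w)=(p-1)\operatorname{Diag}\big((|w_i|/\|w\|_p)^{p-2}\big)$. With $p=\max\{2,\ln d\}$, this norm is within a factor $e$ of $\ell_\infty$.
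2. Let $S$ be an injective linear map into the symmetric $s\times s$ matrices. Then $\|S(w)\|_{\rm op}$ is within a factor $e$ of a smooth norm with $\beta=O(\log 2s)$. This covers symmetric polytopes, the spectral norm, and the maximum of the spectral norms of several layers.

Two quantities describe the position of $K$ relative to $H$:

$$\Delta_k=\min_{P}\max_{w\in K}|(I-P)H^{1/2}w|^2,\qquad B^2=\mathbb E_{G\sim\mathcal N(0,H)}\|G\|_*^2 .$$

The minimum is over orthogonal projections of rank $k$, so $\Delta_k$ is a squared Kolmogorov width. For Gaussian covariates, $B$ is the typical size of the largest prediction made by a point of $K$. Always $\|w\|_H\le B\|w\|_K$, and for the cube $B\le\sum_i\sqrt{H_{ii}}$. The benchmark for the ball of radius $R$ is

$$r_T(R)=\min_{0\le k\le d}\Big\{\frac{\sigma^2k}{T}+R^2\Delta_k\Big\}.$$

### 3.1 Algorithm

Let $q$ be an integer of logarithmic size. Put $J=2^{13}q^4$ and $n=\lfloor T/(2^{14}q^5)\rfloor$. The stream is read in disjoint blocks of $n$ samples.

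A *run* with preconditioner $D\succ0$ and labels $\ell_t$ reads one new block and computes

$$u_0=0,\qquad u_{t+1}=u_t+\tfrac1nD^{-1}x_t\,(\ell_t-\langle x_t,u_t\rangle).$$

It returns $\frac1n\sum_{t=1}^nu_t$.

A *cascade* started at $z_0$ consists of $q$ runs. Run $j$ uses the labels $\langle x_t,z_{j-1}\rangle$ and returns $z_j$. The cascade returns $z_q$. In a *labeled cascade*, the first run uses the observed labels $y_t$ instead.

We consider two cases:

- **(a)** $x\sim\mathcal N(0,H)$, and the norm is any norm satisfying Assumption 2.
- **(b)** $x$ satisfies Assumption 1, and the norm is $\ell_p$ with $M$ as in the Remark.

**Algorithm 1.** The inputs are the norm, $T$, $q$ and a scale $\bar B$.

1. *Initialization.* For $i=1,\dots,q$, form $g_i$ from a new block. In case (a) it is the first covariate. In case (b) it is the vector of coordinatewise root mean squares. Let $v_i$ maximize $2\langle g_i,w\rangle-\|w\|_K^2$, and put $M_0=\sum_iM(v_i)$. If $M_0$ is singular, return $0$.
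2. *Tuning.* For every $\rho\in\{2^{-i}\bar B^2:0\le i\le3q\}$, in parallel on the same blocks, set $D=\rho M_0$ and repeat $J$ times:
   - draw $z_0\sim\mathcal N(0,D^{-1})$, and let $z$ be the output of a cascade started at $z_0$;
   - compute $v=\arg\min_w\{\|w-z\|_D^2+\rho\|w\|_K^2\}$;
   - replace $D$ by $D+\rho M(v)$.
3. *Learning.* For every $\rho$, again in parallel, run $q$ labeled cascades with the final $D$. Their outputs and the vector $0$ are the candidates.
4. *Selection.* Evaluate the mean squared residual of each candidate on $100q$ new blocks. Let $\mu_{ij}$ be the median over blocks of the value for candidate $i$ minus the value for candidate $j$. Return a candidate $\hat w$ that minimizes $\max_j\mu_{ij}$.

At most $2^{14}q^5$ blocks are read. Each $D$ is determined by $q+J$ vectors, so $O(dq^5)$ numbers are kept between samples. Each SGD step solves one linear system with $D$. For $\ell_p$ norms $D$ is diagonal, and a sample costs $O(dq^2)$ operations. In addition, $O(q^5)$ convex programs are solved in total. We assume exact arithmetic and exact solutions of these programs.

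## 4 Main Results

### 4.1 Upper Bound

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, in case (a) or (b). Let $\delta\in(0,1)$ and $q\ge\log_2(T/\delta)$, and in case (b) let also $q\ge\log_2d$. Suppose $T\ge C\kappa q^6$ and $B\le\bar B\le2^qB$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal E(\hat w)\le C\min_{0\le k\le d,\ u\in\mathbb R^d}\left\{q\,\mathcal E(u)+q^5\,\frac{\sigma^2(k+1)}T+q^5\beta\|u\|_K^2\Big(\Delta_k+\frac{q^6\kappa B^2}T\Big)\right\}.$$

In particular, if $\|w_*\|_K\le R$ and $q$ is logarithmic, then

$$\mathcal E(\hat w)\le\tilde O\Big(\beta\,r_T(R)+\frac{\sigma^2+\beta\kappa R^2B^2}{T}\Big). \tag{4.1}$$

The algorithm is not given $H$, $\sigma$, $R$ or $k$. It needs $B$ only within a factor $T$. In case (a), the dimension does not appear in Theorem 1.

### 4.2 Information-theoretic Lower Bound

**Theorem 2.** *Suppose Assumption 2 holds. Let $x$ have any law with second moment $H$, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $x$. For every estimator based on $T$ samples, even one that knows the law of $x$, there is $w_*$ with $\|w_*\|_K\le R$ such that*

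$$\mathbb P\Big(\mathcal E(\hat w)\ge\frac{r_T(R)}{384\,\beta}\Big)\ge\frac1{48}.$$

### 4.3 Optimality Analysis

#### 4.3.1 Optimality of preconditioned SGD

If $R^2\Delta_0\le\sigma^2/T$, the estimator $0$ attains $r_T(R)$. Otherwise $r_T(R)\ge\sigma^2/T$. In that case, by (4.1) and Theorem 2, Algorithm 1 is minimax optimal within a factor $\tilde O(\beta^2)$ whenever $\kappa R^2B^2\lesssim T\,r_T(R)$.

This condition holds for every Hessian when the noise level, the kurtosis and the size $RB$ of the predictions are constants. For example, if $\Delta_k\asymp(k+1)^{1-b}$ for $k$ up to order $T^{1/b}$, the rate is $\tilde\Theta(T^{-1+1/b})$ for polylogarithmic $\beta$. It does not otherwise depend on the eigenvalues or eigenvectors.

**Corollary 3.** *Suppose Assumption 1 holds, $q=\lceil\log_2(dT/\delta)\rceil$, $T\ge C\kappa q^6$, and $1\le\bar B/\sqrt{d\operatorname{tr}H}\le T$. There is one diagonal method, with $\tilde O(d)$ memory and $\tilde O(d)$ operations per sample, that satisfies*

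$$\mathcal E(\hat w)\le\tilde O\Big(\inf_{2\le p\le\infty}\Big\{r_T^{(p)}(\|w_*\|_p)+\frac{\sigma^2+\kappa\|w_*\|_p^2B_p^2}{T}\Big\}\Big)$$

*with probability at least $1-\delta$. Here $r_T^{(p)}$ and $B_p$ refer to the $\ell_p$ ball.*

*Proof.* Run steps 1–3 in parallel for $p=2q/i$, $1\le i\le q$, and pool the candidates in step 4. Every $\ell_p$ norm with $p\ge2$ is within a factor $d^{1/(2q)}\le\sqrt2$ of one of these norms. Also $\operatorname{tr}H\le B_p^2\le d\operatorname{tr}H$, so the same $\bar B$ serves all of them. There are at most $5q^3$ candidates, which Lemma 6 allows. Apply the proof of Theorem 1 to the best norm. ∎

The aligned cube is already covered by $p=2$. Suppose $w_*$ has coordinates in $[-1,1]$ in the eigenbasis of $H$. Let $k$ count the eigenvalues $\lambda_i\ge\sigma^2/T$, and let $u$ keep the corresponding coordinates. When $\kappa\operatorname{tr}H\lesssim\sigma^2$, Theorem 1 gives $\tilde O(\sigma^2/T+\sum_i\lambda_i\wedge\frac{\sigma^2}T)$, the rate of H. Zhang et al.

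#### 4.3.2 Suboptimality of SGD under an infinity norm constraint

Call an estimator *equivariant* if replacing every $x_t$ by $Ux_t$, for an orthogonal $U$, replaces the law of $\hat w$ by that of $U\hat w$. This includes SGD started at $0$ with any step sizes, momentum and averaging. It also includes ridge regression and principal component regression.

**Theorem 4.** *Let $K=[-1,1]^d$, with Gaussian covariates and independent $\mathcal N(0,1)$ noise.*

1. *For every $T$ there are $H$ and $w_*\in K$ with $B\le18$ and $r_T(1)\le19/T$, such that every equivariant estimator has $\mathcal E(\hat w)\ge\frac12$ with probability at least $\frac12$.*
2. *If $T$ is an even cube, there is such a problem in which all features have the same variance, with $\mathcal E(\hat w)\ge\frac12T^{-2/3}$ in place of $\mathcal E(\hat w)\ge\frac12$.*

The dimension is polynomial in $T$, so Algorithm 1 has error $\tilde O(1/T)$ on both problems. The lower bounds allow step sizes tuned to $H$. Part 2 also covers SGD in which the step of coordinate $i$ is multiplied by a function of $H_{ii}$, a common idealization of AdaGrad and Adam.

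#### 4.3.3 The cost of an unknown Hessian

**Theorem 5.** *Let $K$ be the cube. For all integers $\theta,T\ge1$ there is a family of Gaussian problems with $\sigma=1$, $w_*\in K$, $r_T(1)\le\frac1T+\frac1\theta$ and $B^2\le48\theta T$ with the following property. Every estimator that is not told $H$ has $\mathcal E(\hat w)\ge\frac12$ with probability at least $\frac12$ on some member.*

Take $\theta=\lceil T^{2\eta}\rceil$ for any fixed $0<\eta\le\frac12$. Then no such estimator can guarantee error $O(T^{\eta}r_T(1)+B^2/T^{1+3\eta})$, whatever its memory or running time.

## 5 Proof of Main Theorems

### 5.1 Proof of Theorem 1

For $D\succ0$ put $N=D^{-1/2}HD^{-1/2}$. In *whitened coordinates*, a parameter $w$ becomes $D^{1/2}w$ and a covariate $x$ becomes $D^{-1/2}x$. The preconditioner is then $I$ and the Hessian is $N$. Call $D$ *stable* if

$$\kappa\operatorname{tr}N\le2^{-16}\,n/q .$$

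For $0\le\lambda\le n$ define

$$m(\lambda)=1-\frac1n\sum_{t=1}^n\Big(1-\frac\lambda n\Big)^t,\qquad c(\lambda)=\lambda\wedge1,\qquad \phi=m^{2q}.$$

The function $m$ is increasing and concave, and $m(0)=0$. Moreover

$$1-m(\lambda)\le1/\lambda,\qquad c/4\le m\le c. \tag{5.1}$$

The first bound is a geometric sum. It gives $m(2)\ge\frac12$, and hence $m\ge c/4$ by concavity. The last bound follows from Bernoulli's inequality.

The effective dimension of a stable $D$ is $\Phi=\Phi(D)=\operatorname{tr}\phi(N)$. Increasing $D$ lowers every eigenvalue of $N$. It therefore preserves stability and does not increase $\Phi$.

We use six lemmas. Lemmas 2 and 3 contain the main idea and are proved here. The others are proved in Appendix A.

**Lemma 1 (cascades).** *Let $D$ be stable.*

1. *In whitened coordinates, a cascade maps $z_0$ to $\hat Az_0$, where $\hat A$ depends only on the covariates. With $A=m(N)^q$, we have $\mathbb E\hat A=A$ and $\mathbb E\|\hat A-A\|_F^2\le(\Phi+1)/32$.*
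2. *The output $w$ of a labeled cascade satisfies, for every $u$,*
$$\mathbb E\,\mathcal E(w)\le80\sigma^2(\Phi+1)/n+4q\big(\|u\|_D^2+\mathcal E(u)\big).$$

The task is thus to make $\Phi$ small while keeping $\|\cdot\|_D$ small on $K$.

**Lemma 2 (one Gaussian vector suffices).** *Let $D\succeq0$, $\rho>0$ and $g\sim\mathcal N(0,\Gamma)$, where $D\succ0$ or $\Gamma\succ0$. Let $v$ attain*

$$V(g)=\max_w\big\{2\langle g,w\rangle-\|w\|_D^2-\rho\|w\|_K^2\big\},$$

*and put $D_+=D+\rho M(v)$. Then $D_+\succ0$ almost surely, and $\mathbb E\operatorname{tr}(D_+^{-1}\Gamma)\le\mathbb E\,V(g)$.*

*Proof.* We may assume $\Gamma\ne0$, so that $g\ne0$ and $v\ne0$ almost surely. Let $g'$ be an independent copy of $g$, and put

$$R_t=V(g+tg')-V(g)-2t\langle g',v\rangle .$$

Using $w=v$ in the maximum that defines $V(g+tg')$ shows that $R_t\ge0$. The function $V$ is homogeneous of degree two, and $g+tg'$ has the law of $\sqrt{1+t^2}\,g$. Hence $\mathbb ER_t=t^2\,\mathbb EV(g)$.

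Now use $w=v+th$, for any fixed $h$. The first-order condition at $v$ and Assumption 2 give

$$\liminf_{t\to0}R_t/t^2\ge2\langle g',h\rangle-h^\top D_+h .$$

Take the supremum over $h$ and apply Fatou's lemma:

$$\mathbb E\sup_h\{2\langle g',h\rangle-h^\top D_+h\}\le\mathbb EV(g)<\infty .$$

If $\Gamma\succ0$ and $D_+$ is singular, the supremum is infinite for almost every $g'$. Thus $D_+\succ0$ almost surely in both cases, and the supremum equals $g'^\top D_+^{-1}g'$. Averaging over $g'$ finishes the proof. ∎

The calculation is a form of Stein's identity. That identity is used for a related purpose in the analysis of Gaussian perturbations in online learning (Abernethy et al., 2014).

**Lemma 3 (one tuning round).** *Let $D$ be stable and $\rho\ge32\Delta_k$. Let $D_+$ be the result of one round of step 2, and put $X=D^{1/2}D_+^{-1}D^{1/2}$. Then $0\prec X\preceq I$ and*

$$\mathbb E\operatorname{tr}(X\phi(N))\le\Phi/4+3(k+1).$$

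*Proof.* Let $P$ attain $\Delta_k$, and put $H_\perp=H^{1/2}(I-P)H^{1/2}$. Then $\rho\|w\|_K^2\ge32\,w^\top H_\perp w$, so

$$V(g)\le g^\top(D+32H_\perp)^{-1}g .$$

Condition on the covariates of the cascade. The vector $g=Dz$ is then centered Gaussian with covariance $D^{1/2}\hat A\hat A^\top D^{1/2}$. The point $v$ of step 2 attains $V(g)$. With $Y=D^{1/2}(D+32H_\perp)^{-1}D^{1/2}\preceq I$, Lemmas 2 and 1 give

$$\mathbb E\|X^{1/2}\hat A\|_F^2\le\mathbb E\|Y^{1/2}\hat A\|_F^2\le\operatorname{tr}(Y\phi(N))+(\Phi+1)/32 .$$

The matrix $Y-(I+32N)^{-1}$ has rank at most $k$ and lies between $0$ and $I$. Therefore

$$\operatorname{tr}(Y\phi(N))\le k+\sum_j\frac{\phi(\lambda_j)}{1+32\lambda_j}\le k+\frac\Phi{16}+1,$$

where $\lambda_j$ are the eigenvalues of $N$. Here the eigenvalues $\lambda_j\ge\frac12$ contribute at most $\Phi/16$. The others contribute at most $2^{1-2q}\operatorname{tr}N\le1$. Finally,

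$$\operatorname{tr}(X\phi(N))=\|X^{1/2}A\|_F^2\le2\|X^{1/2}\hat A\|_F^2+2\|\hat A-A\|_F^2 .$$

Its expectation is at most $2(k+1)+\Phi/8+(\Phi+1)/8$. ∎

To turn this into progress, define

$$\psi(\lambda)=\int_0^\lambda\frac{\phi(s)}s\,ds,\qquad \Psi(D)=\operatorname{tr}\psi(N).$$

**Lemma 4 (potential).** *If $D$ is stable, then $\Phi/(2q)\le\Psi(D)\le8q\Phi$. If also $D_+\succeq D$ and $X=D^{1/2}D_+^{-1}D^{1/2}$, then*

$$\Psi(D_+)\le\Psi(D)-\frac{\Phi-2\operatorname{tr}(X\phi(N))}{64q^2}.$$

**Lemma 5 (initialization).** *With probability at least $1-2^{-q}$, we have $M_0\succ0$ and $\operatorname{tr}(M_0^{-1}H)\le16B^2$.*

**Lemma 6 (selection).** *Given at most $5q^3$ candidates $w_i$, step 4 returns $\hat w$ with $\mathcal E(\hat w)\le5\min_i\mathcal E(w_i)+512\sigma^2/n$, with probability at least $1-2^{-q}$.*

*Proof of Theorem 1.* The condition on $T$ ensures $n\ge256\kappa q$. Fix $k$ and $u$ attaining the minimum in the theorem, and put

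$$\rho_0=32\Delta_k+2^{20}q\kappa B^2/n .$$

By Lemma 6, it suffices to find a candidate with error at most

$$C\big[q\,\mathcal E(u)+\sigma^2(k+1)/n+q^5\beta\rho_0\|u\|_K^2\big]. \tag{5.2}$$

If $\rho_0>B^2$, the candidate $0$ works, because $\mathcal E(0)\le2\mathcal E(u)+2B^2\|u\|_K^2$.

Otherwise the grid contains some $\rho\in[\rho_0,2\rho_0]$, since $\rho_0\ge B^2/T\ge2^{-3q}\bar B^2$. Let $D_0\preceq\dots\preceq D_J$ be the preconditioners for this $\rho$. Condition on an initialization that satisfies Lemma 5. Then $D_0$ is stable, and so is every $D_j$.

Let $E_j$ be the event $\Phi(D_j)>24(k+1)$. These events decrease with $j$. On $E_j$, Lemmas 3 and 4 give

$$\mathbb E[\Psi(D_{j+1})\mid D_j]\le\Psi(D_j)-\frac{\Phi(D_j)/2-6(k+1)}{64q^2}\le\Big(1-\frac1{2^{11}q^3}\Big)\Psi(D_j).$$

Stability gives $\Psi(D_0)\le T$, and on $E_J$ we have $\Psi(D_J)\ge1/q$. Hence

$$\mathbb P(E_J)\le q\,\mathbb E[\Psi(D_J)\mathbf 1_{E_J}]\le qTe^{-4q}\le2^{-q}.$$

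By Assumption 2, $\|u\|_{D_J}^2\le(q+J)\rho\beta\|u\|_K^2$. Outside $E_J$, Lemma 1 therefore bounds the expected error of each labeled cascade by (5.2). Given $D_J$, the $q$ cascades are independent. By Markov's inequality, one of them has at most twice this error, except with probability $2^{-q}$.

The total failure probability is at most $4\cdot2^{-q}\le\delta$. Substituting $n\ge T/(2^{15}q^5)$ completes the proof. ∎

### 5.2 Proof of Theorem 2

We may assume $r_T(R)>0$. Put $s=\sigma^2/T$ and $\mathcal Q=\operatorname{conv}\{ww^\top:\|w\|_K\le R\}$. For $0\preceq P\preceq I$ and $Q\in\mathcal Q$, consider

$$L(P,Q)=s\operatorname{tr}P+\operatorname{tr}\big((I-P)H^{1/2}QH^{1/2}\big).$$

Let $\Pi$ project onto the eigenspaces of $P$ with eigenvalue above $\frac12$. Then $\operatorname{tr}\Pi\le2\operatorname{tr}P$ and $I-\Pi\preceq2(I-P)$. Thus $\max_QL(P,Q)\ge r_T(R)/2$ for every $P$. By the minimax theorem, some $Q\in\mathcal Q$ satisfies

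$$\sum_j\mu_j\wedge s=\min_PL(P,Q)\ge r_T(R)/2,$$

where $\mu_j$ are the eigenvalues of $H^{1/2}QH^{1/2}$.

Draw $w_*\sim\mathcal N(0,Q')$ with $Q'=Q/(24\beta)$. Assumption 2 and Taylor's formula give

$$\|w+v\|_K^2\le\|w\|_K^2+\langle\nabla\|w\|_K^2,v\rangle+\beta\|v\|_K^2 .$$

Write $Q=\sum_ip_iw_iw_i^\top$ as a convex combination with $\|w_i\|_K\le R$. Then $w_*$ is a sum of independent Gaussian multiples of the $w_i$. Adding them one at a time gives $\mathbb E\|w_*\|_K^2\le R^2/24$. Hence $\mathbb P(\|w_*\|_K>R)\le1/24$.

Define

$$Z=Q'^{1/2}HQ'^{1/2},\qquad G=I+\sigma^{-2}\sum_tQ'^{1/2}x_tx_t^\top Q'^{1/2},\qquad\bar G=\mathbb EG=I+Z/s .$$

The posterior of $w_*$ is Gaussian with covariance $Q'^{1/2}G^{-1}Q'^{1/2}$. Put $t_0=\operatorname{tr}(Z\bar G^{-1})$. Then

$$t_0\ge\frac12\sum_j\frac{\mu_j}{24\beta}\wedge s\ge\frac{r_T(R)}{96\beta}.$$

By Cauchy–Schwarz, $t_0^2\le\operatorname{tr}(ZG^{-1})\operatorname{tr}(Z\bar G^{-1}G\bar G^{-1})$. The last factor has mean $t_0$. So $\operatorname{tr}(ZG^{-1})\ge t_0/2$ with probability at least $\frac12$ over the covariates.

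Fix such covariates. Given the labels and the randomness of the estimator, $\mathcal E(\hat w)$ is the squared length of a Gaussian vector. Its mean is at least $t_0/2$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $t_0/4$ with probability at least $1/12$.

Since $w_*$ is independent of the covariates,

$$\mathbb P\big(\mathcal E(\hat w)\ge t_0/4,\ \|w_*\|_K\le R\big)\ge\tfrac12\big(\tfrac1{12}-\tfrac1{24}\big)=\tfrac1{48}.$$

Some fixed $w_*$ in the ball therefore satisfies the claim. ∎

## 6 Conclusion

The optimality of SGD for dense weights depends on the alignment of the constraint with the Hessian. A learned preconditioner restores optimality without alignment, for all smooth norms, in one pass and with near-linear memory.

Three limitations remain. The constants and logarithmic factors are large, and we make no claim about practical performance. For general norms, the initialization uses Gaussian covariates; no other step does. Finally, the result gives no optimality on $\ell_p$ balls with $p<2$, where linear estimators are suboptimal (Donoho et al., 1990).

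## A Deferred Proof of Theorem 1

### A.1 Proof of Lemma 1

We work in whitened coordinates and write $m$ and $c$ for $m(N)$ and $c(N)$.

**One run.** Suppose the labels are $\langle x_t,z\rangle+\varepsilon_t$ for a fixed $z$, with $\sigma=0$ for synthetic labels. We claim that the output $\bar u$ satisfies

$$\mathbb E\bar u=mz,\qquad\operatorname{Cov}(\bar u)\preceq\frac4n\big(\sigma^2+\kappa\,z^\top cz\big)\,c^2N^{-1}. \tag{A.1}$$

The error $e_t=u_t-z$ obeys

$$e_{t+1}=(I-N/n)e_t+\zeta_t/n,\qquad\zeta_t=\varepsilon_tx_t-(x_tx_t^\top-N)e_t .$$

The $\zeta_t$ are martingale differences, which gives the mean. Assumption 1 and Cauchy–Schwarz give $\mathbb E\zeta_t\zeta_t^\top\preceq\tau_tN$, where $\tau_t=2\sigma^2+2\kappa\,\mathbb E\|e_t\|_N^2$.

Let $\bar\tau$ be the average of $\tau_0,\dots,\tau_{n-1}$. Unroll the recursion and use $\frac1n\sum_{t<n}\lambda(1-\lambda/n)^{2t}\le c(\lambda)$. This yields

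$$\frac1n\sum_{t<n}\mathbb E\|e_t\|_N^2\le z^\top cz+\bar\tau\,\frac{\operatorname{tr}N}n .$$

By stability, $\bar\tau\le4(\sigma^2+\kappa z^\top cz)$. Finally,

$$\bar u-\mathbb E\bar u=\frac1n\sum_{s<n}W_s\zeta_s,\qquad W_s=\frac1n\sum_{j=0}^{n-s-1}(I-N/n)^j .$$

Each $W_s$ is a function of $N$ with $0\preceq W_s\preceq cN^{-1}$. This proves (A.1).

**A cascade.** With synthetic labels, each run is a linear function of its teacher. Independence of the blocks gives $\mathbb E\hat A=m^q$.

For part 1 take $z_0\sim\mathcal N(0,I)$ and $\sigma=0$. For part 2 take $z_0=D^{1/2}w_*$. Write $z_j=mz_{j-1}+\eta_j$, and put

$$a_j=\mathbb E\,z_j^\top mz_j,\qquad\nu_j=\frac{16\sigma^2}n\mathbf 1_{j=1}+\frac{64\kappa}na_{j-1}.$$

The $\eta_j$ are martingale differences. By (A.1) and (5.1),

$$\mathbb E\eta_j\eta_j^\top\preceq\nu_jm,\qquad\mathbb E\eta_j\eta_j^\top\preceq4\nu_jm^2N^{-1}. \tag{A.2}$$

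For $r\ge1$ let $F_r=\operatorname{tr}m^r+4^{1-r}\operatorname{tr}m$. This is the moment sequence of a measure on $[0,1]$, so it is nonincreasing and log-convex. Since $F_2\ge F_1/8$, log-convexity gives

$$F_r\le8F_{r+1},\qquad F_rF_s\le F_1F_{r+s-1}\le16\,(\operatorname{tr}N)\,F_{r+s}.$$

Also $F_{2q}\le\Phi+1$.

Put $U_r=\alpha F_r+\omega$. In part 1 take $(\alpha,\omega)=(1,0)$. In part 2 take $(\alpha,\omega)=(128\sigma^2/n,\ z_0^\top cz_0)$. Stability gives

$$\frac{128\kappa}n\,U_rF_s\le\frac{U_{r+s}}{32q}\qquad(r,s\ge1). \tag{A.3}$$

We show by induction that $a_j\le2U_{2j+1}$ for $0\le j\le q$. By (A.2),

$$a_j\le\mathbb E\,z_0^\top m^{2j+1}z_0+\sum_{i=1}^j\nu_iF_{2(j-i)+2}.$$

The first term and the term containing $\sigma^2$ total at most $U_{2j+1}$. By the induction hypothesis and (A.3), the other terms total at most $U_{2j+1}/32$. This closes the induction.

In part 1, (A.2) and (A.3) now give

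$$\mathbb E\|\hat A-A\|_F^2=\mathbb E|z_q-m^qz_0|^2\le\sum_{i=1}^q\nu_iF_{2(q-i)+1}\le\frac{F_{2q}}{32}\le\frac{\Phi+1}{32}.$$

In part 2, they give

$$\mathbb E\|z_q-m^qz_0\|_N^2\le\sum_{i=1}^q4\nu_iF_{2(q-i)+2}\le\frac{64\sigma^2}nF_{2q}+\frac{U_{2q+1}}8\le\frac{80\sigma^2(\Phi+1)}n+\omega .$$

By (5.1), $\lambda(1-m(\lambda)^q)^2\le\lambda\wedge q\le q\,c(\lambda)$. So the squared bias $\|(I-m^q)z_0\|_N^2$ is at most $q\omega$. Finally, $c\preceq I$ and $c\preceq N$ give $\omega\le2\|u\|_D^2+2\mathcal E(u)$. ∎

### A.2 Proof of Lemma 4

Concavity of $m$ gives $\phi(t\lambda)\ge t^{2q}\phi(\lambda)$ for $0\le t\le1$. Hence $\psi\ge\phi/(2q)$. In the other direction, (5.1) gives

$$\psi(\lambda)\le m(\lambda)^{2q-1}\int_0^\lambda\frac{c(s)}s\,ds\le4(1+\ln n)\,\phi(\lambda)\le8q\,\phi(\lambda).$$

Put $\gamma=1/(64q^2)$. We claim that for all $a,b\in(0,n]$,

$$\psi(a)-\psi(b)\le\phi(a)\Big(\frac ab-1\Big)+\gamma\,\phi(b)\Big(\frac{2a}b-1\Big). \tag{A.4}$$

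Monotonicity of $\phi$ gives $\psi(a)-\psi(b)\le\phi(a)\ln(a/b)$. This proves (A.4) when $a\ge b/2$. When $a<b/2$, split $1/s=1/b+(1/s-1/b)$ in the integral to get

$$\psi(b)-\psi(a)\ge\phi(a)\Big(1-\frac ab\Big)+\phi(b)\int_{1/2}^1t^{2q-1}(1-t)\,dt .$$

On $[1-\frac1{4q},1]$ we have $t^{2q-1}\ge\frac12$. So the integral is at least $\gamma$, and (A.4) follows.

We pass to matrices as in the proof of Klein's trace inequality. The matrix $N'=N^{1/2}XN^{1/2}\preceq N$ has the same eigenvalues as $D_+^{-1/2}HD_+^{-1/2}$. Let $(a_i,e_i)$ and $(b_j,h_j)$ be orthonormal eigensystems of $N'$ and $N$. The weights $p_{ij}=\langle e_i,h_j\rangle^2$ are doubly stochastic, and

$$\sum_jp_{ij}\frac{a_i}{b_j}=a_i\,e_i^\top N^{-1}e_i\le1,\qquad\sum_{i,j}p_{ij}\frac{a_i}{b_j}\phi(b_j)=\operatorname{tr}(X\phi(N)).$$

Multiply (A.4) at $(a_i,b_j)$ by $p_{ij}$ and sum. The left side becomes $\Psi(D_+)-\Psi(D)$. The first term on the right has a nonpositive sum. The second sums to $\gamma\,(2\operatorname{tr}(X\phi(N))-\Phi)$. ∎

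### A.3 Proof of Lemma 5

The $q$ trials are independent, and $M_0\succeq M(v_i)$. It therefore suffices to show that each trial gives $\operatorname{tr}(M(v_i)^{-1}H)\le16B^2$ with probability at least $\frac12$.

In case (a), apply Lemma 2 with $D=0$, $\rho=1$ and $\Gamma=H$. Then $V(g)=\|g\|_*^2$, so $\mathbb E\operatorname{tr}(M(v_i)^{-1}H)\le B^2$. Markov's inequality gives the claim.

In case (b), write $g=g_i$, and let $p'$ be the conjugate exponent of $p$. For independent nonnegative variables $Y_t$, Maurer (2003) proves

$$\mathbb P\Big(\sum_t(\mathbb EY_t-Y_t)\ge s\Big)\le\exp\Big(-\frac{s^2}{2\sum_t\mathbb EY_t^2}\Big).$$

Hence $g_j^2\ge H_{jj}/2$ for all coordinates $j$, except with probability $de^{-n/(8\kappa)}\le\frac14$.

The maximizer has coordinates proportional to $g_j^{p'-1}$. Thus $M(v_i)=(p-1)\operatorname{Diag}\big((g_j/\|g\|_{p'})^{2-p'}\big)$, and on the event above

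$$\operatorname{tr}(M(v_i)^{-1}H)\le2\|g\|_{p'}^2 .$$

The quantity $\|g\|_{p'}^2$ is concave in $(g_j^2)_j$. Two applications of Jensen's inequality give

$$\mathbb E\|g\|_{p'}^2\le\big\|(\sqrt{H_{jj}})_j\big\|_{p'}^2\le\tfrac\pi2B^2 .$$

So $\|g\|_{p'}^2\le8B^2$, except with probability $\frac14$. ∎

### A.4 Proof of Lemma 6

This is a median-of-means comparison, as in Lecué and Lerasle (2020). Let $e_i=\mathcal E(w_i)$. On one block, let $\hat e_i$ be the mean squared residual of $w_i$ minus that of $w_*$. It has mean $e_i$ and variance at most $(2\kappa e_i^2+8\sigma^2e_i)/n$.

Since $n\ge256\kappa$, Chebyshev's inequality gives $|\hat e_i-e_i|\le e_i/2+64\sigma^2/n$ with probability at least $\frac78$. For a pair of candidates, both bounds hold with probability at least $\frac34$. Put $\tau=128\sigma^2/n$. By Hoeffding's inequality and a union bound,

$$|\mu_{ij}-(e_i-e_j)|\le(e_i+e_j)/2+\tau\quad\text{for all }i,j,$$

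except with probability $25q^6e^{-12q}\le2^{-q}$.

Let $o$ be a best candidate and $i$ the selected one. Then

$$\tfrac12e_i-\tfrac32e_o-\tau\le\mu_{io}\le\max_j\mu_{oj}\le e_o+\tau .$$

Hence $e_i\le5e_o+4\tau$. ∎

## B Proof of Theorems 4 and 5

Let $u$ be uniform on the unit sphere of $\mathbb R^r$, or on $\{\pm r^{-1/2}\}^r$. Suppose the data have law $P_u$, with $\mathrm{KL}(P_u\|P_0)\le I_0$ for all $u$ and a fixed $P_0$. Then every vector $v$ computed from the data with $|v|\le1$ satisfies

$$\mathbb E\langle v,u\rangle^2\le(4I_0+2)/r. \tag{B.1}$$

Indeed, for fixed $v$ the variable $\sqrt r\langle v,u\rangle$ is 1-sub-Gaussian, so $\mathbb E\exp(r\langle v,u\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality, applied against the product of the law of $u$ and $P_0$, gives (B.1).

**Proof of Theorem 4.** Suppose $w_*$ lies in an eigenspace $E$ of $H$ of dimension $r\ge8Ts+8$, where $s=\|w_*\|_H^2$. Orthogonal maps of $E$ preserve the law of $x$. So an equivariant estimator has the same error distribution when the optimum is $|w_*|u$, with $u$ uniform on the unit sphere of $E$.

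Let $P_0$ be the law of the data when the optimum is $0$. Then $I_0=Ts/2$. If $v$ is the direction of the projection of $\hat w$ onto $E$, then $\mathcal E(\hat w)\ge s(1-\langle v,u\rangle^2)$. By (B.1) and Markov's inequality, $\mathcal E(\hat w)\ge s/2$ with probability at least $\frac12$.

Write $P_a$ for the orthogonal projection onto a vector $a$. For part 1, take a second block of size $T^2$ and set

$$H=T^{-2}\Big(I_{16T}\oplus\big[P_{\mathbf 1}+T^{-2}(I-P_{\mathbf 1})\big]\Big),\qquad w_*=(0,\mathbf 1).$$

Then $s=1$ and $r=16T+1$. Removing the direction $(0,\mathbf 1)$ gives $\Delta_1\le17/T$. Also $B\le\sum_i\sqrt{H_{ii}}\le16+\sqrt2$.

For part 2, let $T=t^3$ and take a second block of size $t^2$. Let $a$ be a sign vector orthogonal to $\mathbf 1$, and set

$$H=t^{-4}\Big(I_{16t}\oplus\big[P_a+t^{-1}(I-P_a)+(1-t^{-1})(1-t^{-2})\mathbf 1\mathbf 1^\top\big]\Big),\qquad w_*=(0,a).$$

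Every diagonal entry equals $t^{-4}$. Here $s=t^{-2}=T^{-2/3}$ and $r\ge16t+1$. Removing the directions $(0,a)$ and $(0,\mathbf 1)$ gives $\Delta_2\le17/T$. Also $B\le1+16/t\le9$. ∎

**Proof of Theorem 5.** Let $d=48\theta^2T$. Draw $w_*$ uniformly from $\{\pm1\}^d$, and put

$$u=\frac{w_*}{\sqrt d},\qquad H=\frac{I+\theta uu^\top}{d(1+\theta)} .$$

Then $\|w_*\|_H^2=1$, $\Delta_1\le1/\theta$, and $B^2\le d\operatorname{tr}H\le d/\theta$.

Let $P_0$ have covariates with covariance $I/(d(1+\theta))$ and independent $\mathcal N(0,1)$ labels. Each sample contributes at most $\theta/2+1/2\le\theta$ to the divergence. By (B.1), the direction $v$ of $\hat w$ satisfies $\mathbb E\langle v,u\rangle^2\le1/(8\theta)$.

Minimizing the error over all multiples of $v$ gives

$$\mathcal E(\hat w)\ge1-\frac{(1+\theta)\langle v,u\rangle^2}{1+\theta\langle v,u\rangle^2}\ge1-2\theta\langle v,u\rangle^2 .$$

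By Markov's inequality, this is at least $\frac12$ with probability at least $\frac12$. The same then holds for some fixed $w_*$. ∎

## C Examples of Smooth Norms

Let $F=\|\cdot\|_K^p$ be $C^2$, with $p\ge2$. Concavity of $t\mapsto t^{2/p}$ gives

$$\nabla^2\tfrac12\|w\|_K^2\preceq\tfrac1p\|w\|_K^{2-p}\,\nabla^2F(w).$$

For $\ell_p$, the right side is the matrix $M(w)$ of Section 3. Hölder's inequality gives $\beta=p-1$.

For the second example, take $F(w)=\operatorname{tr}S(w)^p$, where $p$ is the smallest even integer with $p\ge\max\{2,\ln s\}$. Let $s_a$ be the eigenvalues of $S(w)$, and write $S(v)$ in the corresponding eigenbasis. By the weighted inequality of arithmetic and geometric means,

$$v^\top\nabla^2F(w)v=p\sum_{a,b}S(v)_{ab}^2\sum_{j=0}^{p-2}s_a^js_b^{p-2-j}\le p(p-1)\operatorname{tr}\big(S(w)^{p-2}S(v)^2\big).$$

We may therefore define $M$ by

$$v^\top M(w)v=(p-1)\|w\|_K^{2-p}\operatorname{tr}\big(S(w)^{p-2}S(v)^2\big).$$

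Hölder's inequality for Schatten norms gives $\beta=p-1$. A diagonal $S$ gives a symmetric polytope. The map $S(W)=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ gives the spectral norm. In that case every preconditioner in Algorithm 1 has the form $V\mapsto LV+VR$ for two positive semidefinite matrices $L$ and $R$.
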